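# Neighborhood selection closes the spectral gap in thresholding-based subspace clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace clustering is the task of grouping data points according to the unknown linear subspaces they lie in. The modified thresholding-based subspace clustering (TSC) algorithm gives each point just enough nearest neighbors to represent it, and applies spectral clustering to the representation coefficients. Its known guarantees concern the edges of the resulting graph. We ask what the selection rule does to the spectrum, and determine the limit law of the smallest nonzero Laplacian eigenvalues. For $N$ random points on $d$-dimensional subspaces, with $d\to\infty$ and $N$ a sufficiently large power of $d$, these eigenvalues form a Poisson process with mean spacing $3d\log d/(2N)$. Each eigenvector concentrates on a single neighborhood. Consequently, the eigengap heuristic diverges, and a vanishing fraction of false connections reduces the clustering to chance. On the same edges, the weights of the original TSC algorithm give a gap tending to one. Taking $r\ge1$ additional neighbors gives a gap of order $dN^{-1/(r+1)}$.

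## 1. Introduction

Consider $N$ unit vectors in $\mathbb R^m$ that split into groups $\mathcal X_1,\dots,\mathcal X_L$, with $\mathcal X_\ell$ contained in a linear subspace $S_\ell$. Neither the groups nor the subspaces are revealed, and the task is to recover the groups. Many algorithms for this problem build a weighted graph on the points and apply spectral clustering [11] to it. Sparse subspace clustering [3] takes the weights from a sparse representation of each point, and TSC [2] joins each point to a fixed number of nearest neighbors. The modified TSC algorithm of Heckel, Agustsson, and Bölcskei [1] combines the two ideas. It adds nearest neighbors until the point lies in their span, and uses the absolute values of the coefficients as weights.

Guarantees for these algorithms typically show that no edge joins different groups [2, 4], or that in addition each group is connected [1, 2]; see also [5, 6]. The Laplacian then has exactly $L$ zero eigenvalues, whatever the weights. Robustness, however, depends on the next eigenvalue. Spectral results are available for unweighted threshold graphs [7, 8], but we know of no determination of this eigenvalue for a subspace clustering graph weighted by representation coefficients. For modified TSC there is a specific reason to ask. In a $d$-dimensional subspace its rule stops at exactly $d$ neighbors, so each of the $N$ linear systems it solves is square, and some will be nearly singular.

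**Contributions:** We find the joint limit law of the smallest nonzero eigenvalues, with explicit constants, and locate the eigenvectors. We do this for modified TSC and for the variant that takes any fixed number of additional neighbors. We then show that the eigengap heuristic, suggested in [1] as a robust estimator of $L$, fails even when the edge set is perfect. Spectral clustering with $L$ known fails under perturbations that the original TSC algorithm tolerates.

Two ingredients have precedents. The blow-up of least squares solutions for nearly square systems is the familiar interpolation peak [12]. Localization caused by extreme weights is known for i.i.d. weights, from Bordenave, Caputo, and Chafaï [9] on the complete graph and from Flegel [10] on the lattice. Here the graph and its weights are functions of the same points, and all weights of a neighborhood become large together. Their tail must be derived from the geometry, with relative accuracy at probability $1/N$.

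**Notation:** We write $X^\dagger$ for the pseudo-inverse, $\|\cdot\|$ for the Euclidean or spectral norm, $J$ for the all-ones matrix, and $\mathbb S^{d-1}$ for the unit sphere in $\mathbb R^d$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The points of a unit-rate Poisson process on $[0,\infty)$ are $\Pi_1<\Pi_2<\cdots$.

## 2. The modified TSC algorithm

We recall the algorithm of [1] with residual threshold zero, which is the case analyzed there. We add an integer parameter $r\ge0$; modified TSC itself has $r=0$.

**Step 1:** For each point $x_j$, order the other points by decreasing $|\langle x_j,x_i\rangle|$. Let $q_j$ be the smallest number of leading points whose span contains $x_j$. Let $\mathcal T_j$ index the leading $q_j+r$ points, and let $X_{\mathcal T_j}$ have these points as columns.

**Step 2:** Let $z_j\in\mathbb R^N$ equal $|X_{\mathcal T_j}^\dagger x_j|$ on $\mathcal T_j$ and vanish elsewhere. Put $A=Z+Z^T$, where $Z=[z_1,\dots,z_N]$.

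**Step 3:** Estimate $L$ from the eigenvalues $\lambda_1\le\dots\le\lambda_N$ of $I-D^{-1/2}AD^{-1/2}$, where $D$ is the diagonal matrix of weighted degrees.

**Step 4:** Apply normalized spectral clustering with the estimated number of clusters.

In Step 3, one can count zero eigenvalues or use the *eigengap heuristic* $\hat L=\arg\max_i(\lambda_{i+1}-\lambda_i)$. In Step 4, we allow both the Shi–Malik and the Ng–Jordan–Weiss versions [11], with the $k$-means problem solved exactly. By the *original weights* we mean those of [2], where entry $i\in\mathcal T_j$ of $z_j$ is $\exp(-2\arccos|\langle x_j,x_i\rangle|)$.

## 3. Analytical performance results

We use the data model of [1]. The subspaces are deterministic and $d$-dimensional, with orthonormal bases $U^{(\ell)}$. Each $\mathcal X_\ell$ consists of $n$ uniform unit vectors in $S_\ell$, all points are independent, and $N=Ln$. The affinity is $\operatorname{aff}(S_k,S_\ell)=\|U^{(k)T}U^{(\ell)}\|_F/\sqrt d$. Throughout, $L$ and $r$ are fixed, $\alpha=r+1$, and

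$$
n\ge d^{\,8+2r},\qquad \log n=d^{o(1)},\qquad \max_{k\ne\ell}\operatorname{aff}(S_k,S_\ell)\le\frac1{15\log N}.\tag{1}
$$

The affinity condition is that of [1].

**Theorem 1.** *Let*

$$
\delta=\frac{3d\log d}{2N}\quad(r=0),\qquad
\delta=\frac{\Gamma(\frac{\alpha-1}2)\,\Gamma(1+\frac\alpha2)^{1/\alpha}}{\Gamma(\frac\alpha2)}\,\frac d{N^{1/\alpha}}\quad(r\ge1).
$$

*W.h.p. the connected components of the graph are the $\mathcal X_\ell$. For every fixed $k$,*

$$
\delta^{-1}(\lambda_{L+1},\dots,\lambda_{L+k})\longrightarrow(\Pi_1^{1/\alpha},\dots,\Pi_k^{1/\alpha})
$$

*in distribution. Moreover, let $j_k$ be the index with the $k$th largest value of $\|z_j\|_1$. The squared mass that a unit eigenvector for $\lambda_{L+k}$ puts on $\{j_k\}\cup\mathcal T_{j_k}$ tends to one in probability.*

The gap of modified TSC is therefore asymptotically exponential with mean $3d\log d/(2N)$. One additional neighbor raises the scale to $d\sqrt{\pi/N}$. All the neighborhood sizes $d+r$ give exact representations, and the rule selects the one with the smallest gap.

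The next result shows that the weights are responsible, and that the effect reaches Step 3.

**Theorem 2.** *Let $r=0$.*

*(a) The eigengap heuristic satisfies $\hat L\to\infty$ in probability. If it is restricted to $i\le K$ for a fixed $K\ge L$, then $\hat L$ is asymptotically uniform on $\{L,\dots,K\}$.*

*(b) With the original weights on the same edges, $\max_{i>L}|\lambda_i-1|\to0$ in probability. In particular, the eigengap heuristic returns $L$ w.h.p.*

*(c) If Step 2 rescales each $z_j$ to unit $\ell_1$-norm, then $\lambda_{L+1}\ge1/(125\log^2n)$ w.h.p.*

It is remarked in [1] that clustering may remain correct when the weights between different groups are small enough. Our last result shows that they must be very small. For $0<\varepsilon\le1$, an *$\varepsilon$-perturbation* of $A$ is a symmetric nonnegative matrix $\Delta$, possibly data-dependent, with three properties:

- It is supported on pairs from different groups.
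- Its row sums are at most the average row sum of $A$.
- Its entries sum to $\varepsilon$ times the sum of the entries of $A$.

**Theorem 3.** *Let $r=0$ and $L=2$. There is a numerical constant $C$ such that, w.h.p., for every $\varepsilon$ and every $\varepsilon$-perturbation, Step 4 applied to $A+\Delta$ with two clusters returns a cluster of at most $d^2(\log n)^C/\varepsilon^2$ points. In particular, for $\varepsilon\ge N^{-1/3}$ the fraction of misclassified points tends to $1/2$. With the original weights, this fraction tends to zero whenever $\varepsilon\to0$.*

These results are consistent with [1, Theorem 1], which counts exact zeros of an unperturbed Laplacian. They concern noiseless data, and Theorem 3 perturbs the matrix rather than the points. The exponent $8+2r$ has not been optimized, and we make no claim about samples of size proportional to $d$.

## 4. Proofs

We first determine the law of the weights in one neighborhood and show that the underlying graph expands. We then study the surroundings of neighborhoods with very large weights. Each of these contributes an eigenvalue, asymptotically equal to its boundary weight divided by its volume.

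Put $q=d+r$, $\Lambda=\log n$, and $\sigma=\sqrt{2\log(n/d)}$. We write $\tilde O(x)$ for a quantity of magnitude at most $\Lambda^Cx$, with $C$ depending only on $r$. A probability is *negligible* if it is $o(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. By (1), both $e^{-c\Lambda^2}$ and $e^{-d^c}$ are negligible for fixed $c>0$, and $\log\Lambda=o(\log d)$.

### 4.1. Neighborhoods and reduction to one subspace

Let $\mu$ be the uniform distribution on $\mathbb S^{d-1}$. For $x\sim\mu$, a coordinate of $\sqrt d\,x$ exceeds $s$ in absolute value with probability at most $2e^{-s^2/2}$. Any fixed number $k$ of these coordinates have density proportional to $(1-\|s\|^2/d)^{(d-k-2)/2}$. On $\|s\|\le3\Lambda$, this density is $1+o(1)$ times the standard Gaussian density.

Define $t(p)$ so that $C(a,p)=\{x:|\langle a,x\rangle|\ge t(p)\}$ has measure $p$. Put $p_\pm=(1\pm d^{-1/4})d/n$ and $C(a)=C(a,p_+)$. Call $a,a'$ *close* if $a'\in C(a)$, and *almost orthogonal* if $|\langle a,a'\rangle|\le\Lambda/\sqrt d$. The Gaussian approximation gives

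$$
d\,t(p)^2=(2+o(1))\log(1/p)\qquad(n^{-1}\le p\le n^{-1/2}),\tag{2}
$$

$$
\mu\{x:|\langle a,x\rangle|\ge t(p_+)-d^{-3/4}\}=O(p_+),\tag{3}
$$

$$
\mu(C(a)\cap C(a'))=O(p_+^2)\qquad(a,a'\text{ almost orthogonal}).\tag{4}
$$

The bound (3) also holds on $\mathbb S^{d-2}$. For (4), discard the negligible set where $|\langle a,x\rangle|>\Lambda/\sqrt d$. On the rest of $C(a')$, the coordinate of $x$ along the part of $a'$ orthogonal to $a$ has magnitude at least $t(p_+)-\Lambda^2/d$. Now apply the approximation to two coordinates.

Let $a_1,\dots,a_n$ be independent with law $\mu$. Call a sample point $a$ *typical* if it is almost orthogonal to all other points close to it, and the number of other points is

- between $d-2d^{3/4}$ and $q-1$ in $C(a,p_-)$,
- between $q+1$ and $d+2d^{3/4}$ in $C(a,p_+)$,
- at most $2d/\Lambda^2$ in $C(a,d/(n\Lambda^2))$.

By the tail bound above and Chernoff's inequality, w.o.p. all pairs are almost orthogonal and all points are typical.

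After changes of sign, which do not affect the weights, the $q$ nearest neighbors of a point $a$ have the form

$$
x_i=t_ia+s_iu_i,\qquad t_i\ge0,\quad s_i=\sqrt{1-t_i^2},\quad u_i\perp a.\tag{5}
$$

Given $a$ and its absolute inner products with all other points, the $u_i$ are independent uniform unit vectors in $a^\perp$. Put $y_i=t_i/s_i$. If $a$ is typical, then

$$
\max_it_i\le\Lambda/\sqrt d,\qquad \|y\|=(1+o(1))\sigma.\tag{6}
$$

Indeed, by (2), all but $2d/\Lambda^2$ indices have $y_i^2=(1+o(1))\sigma^2/d$, and the others contribute $O(1)$ to $\|y\|^2$.

We can now separate the subspaces. The function $a\mapsto\|U^{(k)T}U^{(\ell)}a\|$ is 1-Lipschitz with mean at most $\operatorname{aff}(S_k,S_\ell)$. By concentration on the sphere, w.o.p. all inner products between different groups have magnitude at most

$$
\Big(\frac1{15\log N}+\frac\Lambda{\sqrt d}\Big)\frac\Lambda{\sqrt d}<t(p_+).
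$$

The $q$ nearest neighbors of each point then belong to its own group. Any $d$ points of a group are almost surely linearly independent, so $q_j=d$, as in [1]. Hence, w.o.p., $A$ is the direct sum of the $L$ independent matrices obtained from the separate groups. The union of $L$ independent unit-rate Poisson processes has rate $L$, which replaces $n$ by $N$ in $\delta$. It therefore suffices to prove Theorem 1 for $L=1$. We assume $L=1$ through Section 4.5.

### 4.2. The weights of one neighborhood

The *star* of $j$ consists of the arcs $j\to i$, $i\in\mathcal T_j$, with rescaled weights $w_{ji}=\sigma(z_j)_i$. Its *leaves* are the elements of $\mathcal T_j$, its vertex set is $\mathcal N_j=\{j\}\cup\mathcal T_j$, and its mean weight is $W_j=q^{-1}\sum_iw_{ji}$. An arc of the star, and the corresponding leaf, is *strong* if $w_{ji}\ge W_j/\Lambda$.

Let $g$ be standard Gaussian, let $\chi$ be an independent chi variable with $\alpha$ degrees of freedom, and put $\nu=\mathbb E|g|=\sqrt{2/\pi}$.

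**Lemma 1.** *Fix $t_1,\dots,t_q$ satisfying (6), and let $X$ have the columns (5), with independent uniform $u_i$. Put $w=\sigma|X^\dagger a|$ and $W=q^{-1}\sum_iw_i$. Uniformly in the $t_i$ and in $0\le x\le n^2$:*

*(a) W.o.p., $W\ge1/(2\Lambda)$, $\max_iw_i\le2\Lambda W$, and at most $2d/\Lambda$ indices have $w_i<W/\Lambda$.*

*(b) $\mathbb P[W>x]=(1+o(1))\mathbb P[\nu/\chi>x]$ and $\mathbb P[w_i>x]=(1+o(1))\mathbb P[|g|/\chi>x]$.*

*(c) Given $W>x$, the probability that two columns of $X$ are close is $O(d^2p_+)$.*

*Proof.* Identify $a^\perp$ with $\mathbb R^{d-1}$. Choose independent radii $\rho_i$ so that $H=[\rho_1u_1,\dots,\rho_qu_q]$ is a standard Gaussian matrix. Let $V\in\mathbb R^{q\times\alpha}$, with rows $V_i$, be a uniformly chosen orthonormal basis of its kernel. The law of $(H,V)$ is invariant under $(H,V)\mapsto(HO^T,OV)$ for orthogonal $O$. Put

$$
\hat y=y/\|y\|,\qquad F=\sum_i\rho_i\hat y_iV_i\in\mathbb R^\alpha.
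$$

The solutions of $Xc=a$ are given by $c_i=(\rho_i/s_i)(V\eta)_i$ with $\|y\|\langle F,\eta\rangle=1$. Write $\|c\|^2=d\,\eta^T\Sigma\eta$. W.o.p., $\rho_i/s_i=\sqrt d+\tilde O(1)$, so $\Sigma=I+\tilde O(d^{-1/2})$. For $F\ne0$, the minimum norm solution $X^\dagger a$ corresponds to

$$
\eta=\frac{\Sigma^{-1}F}{\|y\|\,F^T\Sigma^{-1}F}.\tag{7}
$$

We thus need the law of $F$ in very small balls around zero. We obtain it by isolating an $\alpha$-dimensional parameter on which $F$ depends almost isometrically.

Write $V^T\hat y=\omega\sin\theta$, with $\|\omega\|=1$ and $0<\theta<\pi/2$, and put $\zeta=\sqrt d\,\theta\omega$. There is a unique orthonormal frame $V^0$ in $\hat y^\perp$ such that

$$
V=RV^0,\qquad R=\exp\!\big(d^{-1/2}[\hat y(V^0\zeta)^T-(V^0\zeta)\hat y^T]\big).
$$

Here $R$ rotates $V^0\omega$ toward $\hat y$ through the angle $\theta$. Put $H^0=HR$. Invariance under the maps $O$ that fix $\hat y$ shows that $V^0$ is uniform given $\zeta$. Invariance under all $O$ shows that the conditional law of $H^0$ given $V$ depends only on $V^0$. Thus $\zeta$ is independent of $(H^0,V^0)$.

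The vector $V^T\hat y$ is distributed as $\alpha$ coordinates of a uniform unit vector in $\mathbb R^q$. So $\|\zeta\|\le\Lambda/2$ w.o.p., and on the ball $\|\zeta\|\le2\Lambda$ the density of $\zeta$ is $1+o(1)$ times the standard Gaussian density.

For fixed $(H^0,V^0)$, regard $H=H^0R^T$, $V=RV^0$, $\rho_i$, $u_i$, and $F$ as functions of $\zeta$ on this ball. Call $(H^0,V^0)$ *good* if, at some point of the ball and for all $i$,

$$
\|H\|\le3\sqrt d,\quad|\rho_i-\sqrt d|\le\Lambda,\quad\|V_i\|\le\frac\Lambda{\sqrt d},\quad
\Big\|\sum_k(\rho_k-\sqrt d)\hat y_kV_k\Big\|\le\frac{\Lambda^4}{\sqrt d}.
$$

These bounds hold w.o.p. at the realized $\zeta$. The first three are standard. For the fourth, invariance under diagonal sign matrices allows us to insert independent random signs, and Hoeffding's inequality applies.

Fix a good pair. The rotation $R$ acts only on the span of $V^0$ and $\hat y$. This is also the span of the nearly orthonormal system $(V,\hat y)$, so the projection of each coordinate vector $e_i$ onto it has norm $\tilde O(d^{-1/2})$. Therefore $\zeta\mapsto R^Te_i$ is $\tilde O(1/d)$-Lipschitz. It follows that the columns of $H$ and the $\rho_i$ are $\tilde O(d^{-1/2})$-Lipschitz, and that the $V_i$ and $u_i$ are $\tilde O(1/d)$-Lipschitz. Since $\sum_i|\hat y_i|\le\sqrt q$, the function

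$$
F(\zeta)-\zeta=\sqrt d\,(\sin\theta-\theta)\omega+\sum_i(\rho_i-\sqrt d)\hat y_iV_i
$$

has Lipschitz constant and supremum $\tilde O(d^{-1/2})$ on the ball. By the contraction principle, $F$ has a zero $\zeta^0=\tilde O(d^{-1/2})$, determined by $(H^0,V^0)$, and

$$
F(\zeta)=\zeta-\zeta^0+\tilde O(d^{-1/2})\|\zeta-\zeta^0\|.
$$

Write $\zeta-\zeta^0=\tilde\chi\tilde\omega$ with $\tilde\chi>0$ and $\|\tilde\omega\|=1$. Then (7) gives, w.o.p. and for all $i$,

$$
w_i=\frac\sigma{\|y\|}\cdot\frac{\sqrt d\,|(V^0\tilde\omega)_i|+\tilde O(d^{-1/2})}{\tilde\chi}.\tag{8}
$$

Given a good pair, $\zeta-\zeta^0$ lies w.o.p. in the ball of radius $\Lambda$, where its density is $1+o(1)$ times the Gaussian density. Up to a factor $1+o(1)$ and a negligible additive error, we may therefore compute probabilities as if $\zeta-\zeta^0$ were standard Gaussian and independent of $(H^0,V^0)$. In that model, $\tilde\chi$ has the law of $\chi$ and is independent of $(H^0,V^0,\tilde\omega)$, and $V^0\tilde\omega$ is a uniform unit vector in $\hat y^\perp$.

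Represent this unit vector as the normalized projection of a standard Gaussian vector $(g_i)$. The numerator in (8) becomes $|g_i|+\tilde O(d^{-1/2})$ w.o.p. Also, w.o.p., we have $\tilde\chi\le\Lambda$ and $\max|g_i|\le\Lambda$, the mean of the $|g_i|$ is $\nu+o(1)$, and at most $2d/\Lambda$ of them are below $1/\Lambda$. This proves (a) and gives $W=(1+o(1))\nu/\tilde\chi$ w.o.p.

Part (b) follows by continuity for bounded $x$. For $x\to\infty$, it follows by dominated convergence from

$$
\mathbb P[\chi<s]\sim\frac{s^\alpha}{2^{\alpha/2}\Gamma(1+\alpha/2)}\qquad(s\to0),\tag{9}
$$

where the right side is an upper bound for all $s$. The probabilities in (b) are at least of order $n^{-2\alpha}$, so they absorb negligible errors.

For (c), let $\mathcal A$ be the event that $(H^0,V^0)$ is good and that, at $\zeta=0$, some $i\ne k$ satisfy $|\langle u_i,u_k\rangle|\ge t(p_+)-d^{-3/4}/2$. The $u_i$ vary by $\tilde O(1/d)$ over the ball, and $t_it_k\le\Lambda^2/d$. Hence, outside a negligible event, closeness of two columns implies $\mathcal A$. For the same reason, (3) applied to the realized $u_i$ gives $\mathbb P[\mathcal A]=O(d^2p_+)$. Since $\mathcal A$ depends only on $(H^0,V^0)$, the comparison above bounds $\mathbb P[\mathcal A,\,W>x]$ by $O(d^2p_+)\mathbb P[\nu/\chi>x]$. ∎

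A union bound shows that (a) holds w.o.p. for all $n$ stars. Define

$$
W_*=\frac{\nu\,n^{1/\alpha}}{\sqrt2\,\Gamma(1+\alpha/2)^{1/\alpha}},\qquad
b=\begin{cases}(6/\pi)\,d^2\log d,&\alpha=1,\\ 2\nu\,\mathbb E[1/\chi]\,d^2,&\alpha\ge2.\end{cases}
$$

Since $\mathbb E[1/\chi]=\Gamma(\frac{\alpha-1}2)/(\sqrt2\,\Gamma(\frac\alpha2))$ for $\alpha\ge2$, in both cases $\delta=b/(2dW_*)$. For $x\to\infty$ with $x\le n^2$, Lemma 1(b) and (9) give

$$
\mathbb P[W>x]=(1+o(1))\,n^{-1}(W_*/x)^\alpha.\tag{10}
$$

In the same range, integrating the tails shows that both $Y=W$ and $Y=w_i$ satisfy

$$
\mathbb E[Y;Y\le x]\sim\begin{cases}(2/\pi)\log x,&\alpha=1,\\ \nu\,\mathbb E[1/\chi],&\alpha\ge2,\end{cases}
\qquad \mathbb E[Y^2;Y\le x]=O(x).\tag{11}
$$

### 4.3. Expansion

The $\lambda_i$ are the min–max values of $\mathcal E/\mathcal D$, where

$$
\mathcal E(f)=\sum_{j\to i}w_{ji}(f_j-f_i)^2,\qquad \mathcal D(f)=\sum_{j\to i}w_{ji}(f_j^2+f_i^2).
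$$

We use the following result of Fernandez and Zhu [8, Theorem 2.1]. Let $A'$ be the adjacency matrix of the graph that joins $a_i,a_j$ when $\langle a_i,a_j\rangle\ge t$, and let $p$ be its edge probability. There are constants $C,p_0>0$ such that, if $d\ge3$, $p\le p_0$, and $np\ge C\log n$, then $\|A'-\mathbb EA'\|\le C(\sqrt{np\log n}+npt)$ with probability at least $1-1/n$.

**Lemma 2.** *W.h.p., the zero–one matrix $M$ of arcs satisfies $\|M-(d/n)J\|=o(d)$, and every $f$ with $\sum_if_i=0$ satisfies*

$$
\frac d{25}\|f\|^2\le\sum_{j\to i\text{ strong}}(f_j-f_i)^2\le2\Lambda^2\mathcal E(f).\tag{12}
$$

*In particular, the graph is connected.*

*Proof.* Take $t=t(p_+)$. The quoted result, (2), and the trivial bound $\|A'-\mathbb EA'\|\le n$ give $\mathbb E\|A'-\mathbb EA'\|=O(\sqrt{d\Lambda})$. The adjacency matrix of the closeness relation is twice the average of $A'$ over all sign changes of the points. By Jensen's and Markov's inequalities, it is w.h.p. within $o(d)$ of $(d/n)J$. When all points are typical, $M$ arises from it by deleting $O(d^{3/4})$ ones in each row and column. This proves the first claim.

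A set $P$ of at most $n/2$ vertices therefore contains at most $(1/2+o(1))d|P|$ arcs. By Lemma 1(a), at least $(1/2-o(1))d|P|$ strong arcs leave it. The multigraph of strong arcs has maximum degree at most $3d$. Cheeger's inequality [13] bounds the gap of its combinatorial Laplacian from below by the squared edge expansion divided by twice the maximum degree. This gives the left inequality in (12). The right inequality holds because strong arcs have weight at least $1/(2\Lambda^2)$. ∎

### 4.4. The surroundings of a heavy star

Call star $j$ *heavy* if $W_j>W_*/(d\Lambda^5)$, and a *trap* if $W_j>W_*/\Lambda^5$. Its *boundary arcs* are the arcs with exactly one endpoint in $\mathcal N_j$. Put $h=\Lambda^{5\alpha+5}$. Let $\mathcal B_j$ consist of the following arcs between a strong leaf $i\in\mathcal T_j$ and a vertex $v\notin\mathcal N_j$:

- the arcs $i\to v$ with $W_i\le d/h$;
- the arcs $v\to i$ with $w_{vi}\le d^2/h$.

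Call the configuration of $a_1$ and the points close to it *admissible* if $a_1$ is typical, its star satisfies Lemma 1(a), and the points close to $a_1$ are pairwise almost orthogonal and not close to each other. Uniformly in $0\le x\le n^2$,

$$
\mathbb P[\text{not admissible}\mid W_1>x]=O(d^3/n).\tag{13}
$$

Pairs of leaves are covered by Lemma 1(c). The other pairs are covered by (3), because, given the inner products with $a_1$, the directions of non-leaves are uniform and independent of the star.

We explore the closeness graph breadth-first from vertex 1, and speak of generations, parents, and children accordingly.

**Lemma 3.** *Conditionally on an admissible configuration, the following hold uniformly.*

*(a) With probability $1-\tilde O(d^{-\alpha-1})$, every vertex of generation one or two is close only to its parent and its children, and its star is not heavy. The star is also not heavy if it is recomputed after deleting the parent.*

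*(b) With probability $1-O(\Lambda^2/h)$, the total weight of $\mathcal B_1$ is $(1+o(1))b$.*

*(c) With probability $1-o(1)$, the other boundary arcs of star 1 have total weight $o(b)$.*

*Proof.* Process the vertices $v$ of generations one and two in turn, revealing the new points in $C(v)$. Compare this with a branching model in which the children of each $v$ form an independent Poisson process of intensity $n\mu$ on $C(v)$. In the branching model, w.o.p., all points are pairwise almost orthogonal, and every processed vertex is typical whether or not its parent is counted.

While these properties hold, $O(d^2)$ sets $C(\cdot)$ have been explored and $O(d^3)$ points revealed. The unrevealed points are independent and uniform outside the explored region. By Le Cam's inequality, the next set of children is within total variation distance $O(np_+^2)$ of a Poisson process with the same intensity. By (4), this intensity differs from $n\mu|_{C(v)}$ by a signed measure of total variation

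$$
O(nd^2p_+^2+d^3p_+)=O(d^4/n).
$$

Summing over the steps, we can couple the two explorations with failure probability $O(d^6/n)$. We may therefore work in the branching model.

By (4), a new child is close to a given earlier point other than its parent with probability $O(p_+)$. There are $O(d^5)$ pairs with a member of generation at most two, so the first assertion of (a) fails with probability $O(d^6/n)$.

Given the preceding generations and their own centers, the stars of one generation are independent. Lemma 1 applies to each of them. The direction of the parent is fixed, but rotating about the center shows that this does not change the law of the weights. By (10), the probability that any of the $O(d^2)$ original or recomputed stars is heavy is $\tilde O(d^{2+\alpha}/n)$. Since $n\ge d^{6+2\alpha}$, part (a) follows.

For (b), the arcs $i\to v$ of $\mathcal B_1$ have total weight

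$$
(1+o(1))\,q\sum_{i\text{ strong leaf}}W_i\mathbf 1_{\{W_i\le d/h\}},
$$

because an arc $i\to1$ has weight at most $2\Lambda W_i$. The sum has $(1+o(1))d$ independent terms and variance $O(d^2/h)$ by (11). It is within $d/\Lambda$ of its mean except with probability $O(\Lambda^2/h)$.

Next condition on the first two generations. The strong leaves have $(1+o(1))d^2$ children. All but $O(d^{7/4})$ of these lie in the set $C(\cdot,p_-)$ of their parent, and so w.o.p. send an arc to it. The weights of the arcs to parents are independent, and each obeys (11) when the arc is present. The sum of those not exceeding $d^2/h$ has variance $O(d^4/h)$. It is within $d^2/\Lambda$ of its mean except with probability $O(\Lambda^2/h)$.

For $\alpha=1$, the two contributions are asymptotic to $(2/\pi)d^2\log d$ and $(2/\pi)d^2\log(d^2)$. For $\alpha\ge2$, each is asymptotic to $\nu\,\mathbb E[1/\chi]d^2$. This proves (b).

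For (c), with probability $1-O(1/\Lambda)$, no first-generation star has mean weight above $d\Lambda$, and no arc from generation two to generation one has weight above $d^2\Lambda$. Truncate at these levels. Boundary arcs at leaves that are not strong then have expected total weight $O(b/\Lambda)$, and arcs into vertex 1 have expected total weight $\tilde O(d)$. The remaining arcs lie between the two levels of truncation. Their expected total weight is $O(d^2\log(h\Lambda))$ for $\alpha=1$, and $O(dh)$ otherwise. All these quantities are $o(b)$, so Markov's inequality gives (c). ∎

The next proof uses the size-bias characterization of the Poisson law that underlies Chen's method [14].

**Lemma 4.** *The points $(W_*/W_j)^\alpha$, $j=1,\dots,n$, converge in distribution to a unit-rate Poisson process on $[0,\infty)$.*

*Proof.* Let $I$ be a finite union of bounded intervals, of length $|I|>0$. Let $\xi_j$ indicate that the $j$th point lies in $I$, and put $\Xi=\sum_j\xi_j$. Let $\mathcal G$ record $a_1$, its absolute inner products with all points, and the points outside $\mathcal N_1$. By (10), outside a negligible event,

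$$
\mathbb P[\xi_1=1\mid\mathcal G]=(|I|+o(1))/n.
$$

Hence $\mathbb E\,\Xi\to|I|$, and conditioning on $\xi_1=1$ changes the law of $\mathcal G$ by $o(1)$ in total variation.

Let $\Xi'$ be the count obtained by deleting $\mathcal N_1$ and recomputing all stars, with $\sigma$ and $W_*$ unchanged. It is determined by $\mathcal G$. Suppose all points are typical and the event of Lemma 3(a) occurs. Apart from star 1, the deletion then only removes first-generation stars and changes stars that lose their parent. None of these is heavy before or after, so $\Xi=\xi_1+\Xi'$.

By (13), this identity holds w.h.p. both unconditionally and given $\xi_1=1$. By exchangeability, for each $k\ge1$,

$$
k\,\mathbb P[\Xi=k]=\mathbb E\,\Xi\cdot\mathbb P[\Xi=k\mid\xi_1=1]=|I|\,\mathbb P[\Xi=k-1]+o(1).
$$

Since $\Xi$ is tight, it converges to a Poisson variable with mean $|I|$. By Kallenberg's criterion [15], convergence of the means and void probabilities on all such $I$ implies convergence of the point process. ∎

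### 4.5. Proof of Theorem 1

By (10), the expected numbers of heavy stars and of traps are $\tilde O(d^\alpha)$ and $O(\Lambda^{5\alpha})$. Multiplying these by the failure probabilities in (13) and Lemma 3, and using Markov's inequality, we find that w.h.p.:

- Every heavy star satisfies Lemma 3(a). In particular, heavy stars have disjoint vertex sets.
- There are at most $\Lambda^{5\alpha+1}$ traps, and each satisfies Lemma 3(b).

For fixed $k$, Lemma 4 shows that $W_{j_k}/W_*$ is bounded away from zero and infinity in probability. For fixed $c>0$, the expected number of stars with $W_j>cW_*$ is bounded. Thus, w.h.p., stars $j_1,\dots,j_k$ are traps that also satisfy Lemma 3(c). Below, $o(1)$ denotes convergence to zero in probability. By Lemma 4, the limit law follows once we show that

$$
\lambda_{k+1}=(1+o(1))\frac b{2dW_{j_k}}.\tag{14}
$$

*An inequality at the boundary.* Let $j$ be a trap. For $e\in\mathcal B_j$, write $i(e)$ for the endpoint in $\mathcal T_j$ and $v(e)$ for the other endpoint. We claim that, for every $f$,

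$$
\sum_{e\in\mathcal B_j}w_ef_{v(e)}^2\le\frac{3\Lambda d}h\|f\|^2+\frac{8\Lambda^2}d\mathcal E(f).\tag{15}
$$

The arcs $i\to v$ have distinct endpoints $v$ and weights at most $2\Lambda d/h$. They contribute at most $(2\Lambda d/h)\|f\|^2$. For an arc $e=(v\to i)$, the vertex $v$ has at least $d/2$ strong arcs $v\to u$ to its children. Averaging over these gives

$$
f_v^2\le\frac4d\sum_u\big(f_u^2+(f_v-f_u)^2\big).
$$

Multiply by $w_e$. Use $w_e\le d^2/h$ in the first term, and $w_e\le2\Lambda W_v\le2\Lambda^2w_{vu}$ in the second. Different $v$ have disjoint sets of children, so summing proves (15).

*Lower bound.* Let $\sum_if_i=0$. By (12), (15), and the choice of $h$,

$$
\sum_{j\text{ trap}}\sum_{e\in\mathcal B_j}w_ef_{v(e)}^2\le o(1)\,\mathcal E(f),\tag{16}
$$

uniformly in $f$. Apply Minkowski's inequality, over the pairs $(j,e)$ with weights $w_e$, to

$$
f_j=(f_j-f_{i(e)})+(f_{i(e)}-f_{v(e)})+f_{v(e)}.
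$$

The first term has squared norm $o(1)\mathcal E(f)$. Indeed, the weight of $\mathcal B_j$ at a leaf is at most $2b=\tilde O(d^2)$, while the arc from $j$ to that leaf has weight at least $W_*/\Lambda^6$, and $W_*$ is at least of order $d^{2+6/\alpha}$.

The second term has squared norm at most $(1+o(1))\mathcal E(f)$. An arc lies in at most two of the sets $\mathcal B_j$. If it lies in two, each of its endpoints plays the role of $v(e)$ once, so the contribution of all such arcs is controlled by (16). The third term is also controlled by (16). Hence

$$
b\sum_{j\text{ trap}}f_j^2\le(1+o(1))\mathcal E(f).\tag{17}
$$

We now bound $\mathcal D(f)$. By Minkowski's inequality, the arcs of traps contribute at most

$$
\bigg[\Big(\sum_{j\text{ trap}}2qW_jf_j^2\Big)^{1/2}+\mathcal E(f)^{1/2}\bigg]^2.
$$

For every other arc $j\to i$, use $f_j^2+f_i^2\le3f_i^2+2(f_j-f_i)^2$. A vertex is a leaf of at most $2d$ stars, at most one of which is heavy. The weight it receives from stars that are not traps is therefore at most $6W_*/\Lambda^4$. By (12), these arcs contribute at most

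$$
\Big(2+\frac{900\,W_*}{d\Lambda^2}\Big)\mathcal E(f)=o\Big(\frac{dW_*}b\Big)\mathcal E(f),
$$

where we used $b=O(d^2\Lambda)$ and $dW_*/b\to\infty$.

If $f$ also vanishes at $j_1,\dots,j_{k-1}$, these bounds and (17) give $\mathcal D(f)\le(1+o(1))(2dW_{j_k}/b)\,\mathcal E(f)$. Such vectors form a subspace of codimension $k$. The Courant–Fischer theorem gives the lower bound in (14).

*Upper bound.* Let $\mathbf 1_l$ be the indicator of $\mathcal N_{j_l}$. For $l\le k$, Lemma 3 gives $\mathcal E(\mathbf 1_l)=(1+o(1))b$. The weight between two of these sets is $o(b)$, by Lemma 3(c) and by (15) applied to the indicator of the second set. Thus $f=c+\sum_{l\le k}c_l\mathbf 1_l$ satisfies

$$
\mathcal E(f)\le(1+o(1))\,b\sum_{l\le k}c_l^2.
$$

Fix $k'>k$, and retain in $\mathcal D(f)$ only the arcs of stars $j_1,\dots,j_{k'}$. Minimizing over $c$ and applying the Cauchy–Schwarz inequality yields

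$$
\mathcal D(f)\ge\bigg(1-\frac{\sum_{l\le k}W_{j_l}}{\sum_{l\le k'}W_{j_l}}\bigg)\sum_{l\le k}2qW_{j_l}c_l^2.
$$

Since $\sum_l\Pi_l^{-1/\alpha}=\infty$ almost surely, Lemma 4 shows that the fraction is arbitrarily small in probability when $k'$ is large. These $f$ form a space of dimension $k+1$, so the Courant–Fischer theorem completes the proof of (14).

*Localization.* Let $\phi_1,\phi_2,\dots$ be orthonormal eigenvectors, and let $\psi_l$ be the unit vector proportional to $D^{1/2}\mathbf 1_l$. The $\psi_l$ have disjoint supports. The stars centered at the leaves of $j_l$ are not heavy, so $\mathcal D(\mathbf 1_l)=(1+o(1))2dW_{j_l}$. By the preceding paragraph, this is a vanishing fraction of the total volume. Hence $\langle\psi_l,\phi_1\rangle\to0$.

Suppose inductively that $\langle\psi_l,\phi_{l+1}\rangle^2\to1$ for $l<k$. Then $\psi_k$ is asymptotically orthogonal to $\phi_1,\dots,\phi_k$. By (14), its Rayleigh quotient is $(1+o(1))\lambda_{k+1}$. The ratio $\lambda_{k+2}/\lambda_{k+1}$ converges in distribution to $(\Pi_{k+1}/\Pi_k)^{1/\alpha}$, which exceeds one almost surely. This forces $\langle\psi_k,\phi_{k+1}\rangle^2\to1$. ∎

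### 4.6. Proof of Theorem 2

(a) W.h.p. the gaps with $i<L$ vanish. By Theorem 1, the gaps with $L\le i\le K$, divided by $\delta$, converge to i.i.d. exponential variables. The position of their maximum is thus asymptotically uniform. For fixed $K_0\ge L$ and every $K\ge K_0$, the unrestricted heuristic consequently satisfies

$$
\limsup\mathbb P[\hat L\le K_0]\le\frac{K_0-L+1}{K-L+1}.
$$

Now let $K\to\infty$.

(b) Consider one group. Its points are pairwise almost orthogonal, so every arc has original weight $(1+o(1))e^{-\pi}$. By typicality, every weighted degree is $(2+o(1))e^{-\pi}d$. Lemma 2 then gives $\|D^{-1/2}AD^{-1/2}-J/n\|=o(1)$.

(c) Up to a common factor, the new weights are $w_{ji}/W_j$. They are at most $2\Lambda$, and at least $1/\Lambda$ on strong arcs. All degrees are therefore at most $5d\Lambda$. By the left inequality in (12), every vector with zero sum on each group has Rayleigh quotient at least $1/(125\Lambda^2)$. ∎

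### 4.7. Proof of Theorem 3

Multiply $A$ and $\Delta$ by $\sigma$, and mark quantities belonging to $A+\Delta$ with a tilde. Let $\mathrm{vol}=2d\sum_jW_j$ be the sum of the entries of $A$. Lemma 1(a) gives $\mathrm{vol}\ge Nd/\Lambda$. Truncating the $W_j$ at $n\Lambda$ and using (10) and (11) gives $\mathrm{vol}=\tilde O(Nd)$ w.h.p. In particular, the row sums of $\Delta$ are $\tilde O(d)$. All events used below concern $A$ only.

Take the two heaviest stars of the first group. W.h.p. they are disjoint and have volume at least $dn/\Lambda$. Their boundary weight in $A+\Delta$ is $\tilde O(d^2)$. Testing with their indicators gives

$$
\tilde\lambda_2=\tilde O(d/n).\tag{18}
$$

Next let $Q=\tilde D-A-\Delta$, and let $\gamma$ be its second smallest eigenvalue. Write a vector of sum zero as $f=f'+\beta$ on $\mathcal X_1$ and $f=f'-\beta$ on $\mathcal X_2$, where $f'$ has sum zero on each group. By (12), $\|f'\|^2=\tilde O(1/d)\tilde{\mathcal E}(f)$. For $i,j$ in different groups,

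$$
4\beta^2\le3\big((f_i-f_j)^2+f_i'^2+f_j'^2\big).
$$

Summing with weights $\Delta_{ij}$ gives $\varepsilon\,\mathrm{vol}\,\beta^2=\tilde O(1)\tilde{\mathcal E}(f)$. Since $\|f\|^2=\|f'\|^2+N\beta^2$, we obtain

$$
1/\gamma=\tilde O(1/(\varepsilon d)).\tag{19}
$$

Now let $f$ solve $Qf=\tilde\lambda_2\tilde Df$, normalized to have degree-weighted mean zero and degree-weighted mean square one. By the Cauchy–Schwarz inequality and (18),

$$
\|Qf\|_1\le2\tilde\lambda_2\mathrm{vol}=\tilde O(d^2).
$$

Let $\bar f$ be the unweighted mean of $f$, so that $f-\bar f=\int_0^\infty e^{-sQ}Qf\,ds$. The matrix $e^{-sQ}$ is doubly stochastic. On vectors of sum zero, its $\ell_1$ operator norm is therefore at most $\min(1,\sqrt Ne^{-s\gamma})$. With (19), this yields

$$
\|f-\bar f\|_1\le\frac{1+\log N}\gamma\|Qf\|_1=\tilde O(d/\varepsilon).\tag{20}
$$

Up to a common scale, Step 4 applies 2-means to the points $\Phi_i=\Phi(f_i)$. Here $\Phi(x)=(1,x)$ in the Shi–Malik version, and $\Phi(x)=(1,x)/\sqrt{1+x^2}$ in the Ng–Jordan–Weiss version. Both maps are 1-Lipschitz, so $\sum_i\|\Phi_i-\bar\Phi\|\le2\|f-\bar f\|_1$, where $\bar\Phi$ is the centroid. Splitting off a set $P$ of size $s\le N/2$ lowers the one-cluster cost by

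$$
\frac N{s(N-s)}\Big\|\sum_{i\in P}(\Phi_i-\bar\Phi)\Big\|^2\le\frac{8\|f-\bar f\|_1^2}s.
$$

On the other hand, $f$ takes both signs and $\max_i|f_i|\ge1$. Two embedded points are therefore at distance at least $2\sin(\pi/8)>3/4$, and one of them is at distance at least $3/8$ from $\bar\Phi$. Splitting off this single point lowers the cost by at least $9/64$. By (20), an optimal split has $s=\tilde O(d^2/\varepsilon^2)$. For $\varepsilon\ge N^{-1/3}$, this is $o(N)$ by (1), so the error tends to $1/2$.

Finally, take the original weights and let $\varepsilon\to0$. Then $\tilde{\mathcal E}\ge\mathcal E$ and $\tilde{\mathcal D}\le(2+o(1))\mathcal D$, so Theorem 2(b) gives $\tilde\lambda_3\ge1/2-o(1)$. The $\pm1$ vector of group labels has Rayleigh quotient $O(\varepsilon)$ and degree-weighted mean $o(1)$. It is therefore within $o(1)$ of $\pm f$ in degree-weighted mean square. All degrees are comparable, so the same holds without weights.

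The two groups are thus embedded within $o(1)$, in mean square, of the distinct points $\Phi(1)$ and $\Phi(-1)$. The true partition has 2-means cost $o(N)$, and every partition of cost $o(N)$ differs from it in $o(N)$ points. ∎
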